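# Frontier Superposition on Arbitrary Graphs: Layer Locking and a Record Law for End-to-End Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade transformer solves graph reachability if its state after $c$ layers is the equal-weight superposition of the vertices within $c$ hops of the root. Gu and Fu (2026) state that gradient flow reaches this state on Erdős–Rényi graphs in the tree regime when every layer is supervised, and that end-to-end supervision cannot. We prove a convergence theorem that needs no random-graph model, no tree regime and no logarithmic bound on depth. After an attention warm-up, joint gradient flow on the attention scales and MLP gains, with exact backpropagation through softmax, ReLU and LayerNorm, reaches the superposition in polynomial time and converges to it exactly. The layers lock one at a time in breadth-first order, on an explicit timetable. The trained network is correct on every graph up to a prescribed size, even if it was trained on one graph. Under end-to-end supervision, at a specified initial scale, we determine which layers learn: exactly the right-to-left minima of the initial weights. Independent initial weights therefore yield about $\ln D$ of the $D$ hops, while the same weights in increasing order yield all $D$.

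## 1 Introduction

Zhu et al. (2025a) showed that a transformer can hold a whole breadth-first search in one vector. Gu and Fu (2026) asked whether training finds this representation in a stack of $D$ layers, each with softmax attention, a residual connection, a ReLU MLP and LayerNorm. Their main result is the $D$-step cascade convergence theorem (their Theorem 5). It asserts selectivity, an increasing ladder of attention scales, and convergence to the superposition.

That theorem assumes $G(n,p)$ with $(np)^D\le n^{1-\varepsilon}$ and $np\ge C\log n$. The search then sees a vanishing fraction of the graph, and $D=O(\log n/\log\log n)$. Its proof studies the MLP dynamics with ideal inputs and saturated attention, and the statement gives no training time. We remove these restrictions and follow the actual gradient of the deep network.

**Architecture: the attractor is a clip.** On the Möbius manifold $\{A=0\}$ of Gu and Fu, the MLP block is the map $x\mapsto\min(x,\theta)$. A clip gives equal weight to all discovered vertices, however many paths lead to them. Cycles and unequal in-degrees are therefore harmless. We show that the network is close, together with its derivatives, to a monotone scalar recursion. The errors add across layers instead of multiplying.

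**Supervision: a race between layers.** An untrained layer passes its input along almost unchanged, so all untrained layers compete to learn the same next hop. Each spends a budget, the cube of its Möbius scalar, at a computable rate. The first to run out locks onto the attractor, and a race for the following hop begins. Cascade supervision makes earlier layers faster, so they lock in order (Theorem 5). End-to-end supervision gives all competitors the same speed. The winner then cuts off the gradient to every untrained layer before it (Theorem 7).

| | Gu and Fu (2026) | This paper |
|---|---|---|
| Training graphs | $G(n,p)$, tree regime | any nondegenerate distribution, even one graph |
| Depth | $O(\log n/\log\log n)$ | up to linear in $n$ |
| Cascade order | ordering of required scales | ordering in time, with lock times |
| Convergence | no total training time | polynomial time, then loss $O(1/\tau)$ |
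| Test graphs | the training model | all graphs up to a prescribed size |
| End-to-end loss | said to fail | exact number of hops learned |

**Scope.** We use their architecture and cosine losses in reduced scalar coordinates, with orthonormal embeddings. Our training protocol is more specific than theirs. We warm up the attention first, and we fix the value scale and the ReLU threshold at inverse-polynomial values. The theorem thus covers far more data and depths, but it does not cover every initialisation they discuss. None of their results is used in our proofs.

## 2 Related work

**Continuous-thought reasoning.** Hao et al. (2024) introduced continuous chain of thought. The construction of Zhu et al. (2025a) already uses a thresholding MLP to equalise weights. Zhu et al. (2025b) analyse training of one expansion step with linear attention and no MLP, starting from an ideal input, and obtain a superposition with unequal weights. The Möbius coordinates, the attractor $\{A=0\}$ and the comparison of losses are due to Gu and Fu (2026). Hai and Kha (2026) give obstructions to parallel search when the vocabulary exceeds the head dimension, a regime outside our setting.

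**Training dynamics on graphs.** Ye et al. (2025) study connectivity in a disentangled transformer. Yang et al. (2026) prove convergence for a looped linear-attention block without an MLP, whose trained weights generally work only in a finite window of depths. Ma and Sojoudi (2026) train linear attention to perform depth-first search on a curated curriculum. These results do not cover a deep softmax–MLP–LayerNorm cascade.

**Incremental learning.** Alternation between plateaus and fast transitions is familiar from Pesme and Flammarion (2023) and Boix-Adserà et al. (2023), and our budgets follow that general idea. Wang et al. (2025) show that data of mixed difficulty trains successive layers for successive hops. We know of no earlier record law for the layers that become active.

## 3 Problem Setting

**Notation.** Norms are Euclidean and $\mathrm{LN}(u)=u/\|u\|$. The indicator vector of a set $V$ is $\mathbf 1_V$, and $\mathbf 1_v$ is the basis vector of a vertex $v$. An edge $i$ has tail $i^-$ and head $i^+$. Training time is $\tau$.

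**Graph and reachability task.** Fix a size parameter $N$. An *instance* is a simple loopless digraph on at most $N$ vertices, with a root $r$ that has an outgoing edge. Let $V_c$ be the set of vertices within $c$ hops of $r$, and put
$$k_c=|V_c|,\qquad z_c^*=k_c^{-1/2}\mathbf 1_{V_c}.$$
Fix a depth $D\ge1$. An instance is *informative* if $V_D\ne V_{D-1}$ and some edge has its head outside $V_D$. Our only assumption on the training distribution is

> **(R)** An instance is informative with probability at least $1/N$.

This forces $D<N$. A distribution on $n$-vertex graphs with informative probability $\mu>0$ satisfies (R) for every $N\ge\max(n,1/\mu)$. Examples are a single informative graph, and $G(n,p)$ conditioned on the root having an outgoing edge, for any $0<p<1$ and $D\le n-2$. In the supercritical tree regime, the usual branching-process comparison bounds $\mu$ below by a constant.

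**Cascade transformer architecture.** In the embedding basis, $z_0=\mathbf 1_r$ and layer $c=0,\dots,D-1$ computes
$$
\begin{aligned}
a_i&=\mathrm{softmax}_i\big(\beta_c z_c(i^-)\big),\qquad p_c=\sum_i a_i\mathbf 1_{i^+},\qquad x_c=z_c+\alpha p_c,\\
z_{c+1}&=\mathrm{LN}\big(x_c+\eta_c\,\mathrm{ReLU}(x_c-\theta\mathbf 1)\big).
\end{aligned}
$$
Each layer has its own trainable $\beta_c$ and $\eta_c$. Its Möbius scalar is $A_c=1+\eta_c$.

The *selectivity* $S_c$ is the attention mass on edges with tail in $V_c$. Gu and Fu also require the head to be new. Since logits depend only on tails, that stricter quantity cannot tend to one on general graphs.

For a sufficiently large absolute constant $K$, set
$$\delta=N^{-12},\qquad \rho=N^{-K},\qquad \theta=\rho^{13},\qquad \alpha=N^3\theta .$$
Throughout, $N\ge N_0$ for an absolute constant $N_0$.

**Supervision.** The loss is
$$\mathcal L=\mathbb E\sum_{j=1}^D w_j\big(1-\langle z_j,z_j^*\rangle\big).$$
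The cascade loss $\mathcal L_{\rm sup}$ has all $w_j=1$. The end-to-end loss $\mathcal L_{\rm e2e}$ has $w_D=1$ and all other weights zero.

**Training.** Both phases use the same loss.

1. *Warm-up.* With the MLP branches off ($\eta=0$), start at $\beta=0$ and follow gradient flow in $\beta$ at unit speed. Stop when $\max_c\beta_c=3N^4$.
2. *Joint flow.* Reset the clock and set $A_c(0)=\sigma\xi_c$, where $\sigma\in[\rho^9,1]$ and $\xi_c\in[1-\frac1{8N},1]$. Then run $(\dot\beta,\dot\eta)=-\nabla\mathcal L$ on all layers at once.

The choice $\sigma=\xi_c=1$ is the usual zero initialisation $\eta=0$. Gradients pass through the whole network, and each layer receives the network's own state.

At ReLU kinks, $\nabla\mathcal L$ means the convex hull of the backpropagated gradients over all choices $\mathrm{ReLU}'(0)\in\{0,1\}$. This set-valued field is upper semicontinuous with compact convex values wherever the arguments of LN are nonzero, so absolutely continuous solutions exist (Filippov, 1988). Our results hold for every solution.

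## 4 The Möbius attractor as a clip: why no tree regime is needed

### 4.1 The clip form of a layer

Define the following, with the minimum taken coordinatewise:
$$\chi_c=\min(x_c/\theta,\mathbf 1),\qquad t_c=\frac{A_c}{(1-A_c)\theta},\qquad s_c=\frac{(1-A_c)\theta}{A_c}.$$

**Proposition 1 (Clip form).** If $A_c<1$, then $z_{c+1}=\mathrm{LN}(t_cx_c+\chi_c)$. If $A_c>0$, then $z_{c+1}=\mathrm{LN}(x_c+s_c\chi_c)$.

*Proof.* Checking $x\le\theta$ and $x>\theta$ separately gives
$$x+(A-1)\mathrm{ReLU}(x-\theta)=Ax+(1-A)\theta\min(x/\theta,1).$$
LN is invariant under positive scaling. ∎

### 4.2 Each locked layer performs one hop

Write $\underline\beta=\min_c\beta_c$ and $\bar\beta=\max_c\beta_c$, and put
$$\kappa=\exp\big(-\underline\beta/(4\sqrt N)\big),\qquad \lambda=\exp\big(-\underline\beta/(5\sqrt N)\big).$$

**Definition 2.** A stack of layers is *regular* if every $\beta_c\in[N^4,4N^4]$ and each layer carries one of three labels:

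- *idle*: $0<A_c\le1$ and $s_c\le\rho$;
- *moving*: $A_c<1$ and $0\le t_c\le1/\rho$;
- *locked*: $A_c<1$ and $|t_c|\le\delta$.

At most one layer may be moving. All layers after it must be idle, and we call them *trailing*. For a regular stack put $\omega=\delta$.

A stack is *terminal* if all $A_c<1$, $\underline\beta\ge N^2$ and $\omega\bar\beta\le N^{-4}$, where now $\omega=\max_c|t_c|+\sqrt\lambda$. All layers of a terminal stack count as locked.

In both cases, $h(c)$ is the number of non-idle layers with index below $c$.

**Lemma 3 (Forward pass).** Take a regular or terminal stack of at most $N$ layers. On every instance and for every $c$, with $h=h(c)$:

**(a)** We have $z_c\ge0$, $z_c(r)\ge1/(2\sqrt N)$, and $z_c\le N^2\rho$ outside $V_h$. If $c=0$ or layer $c-1$ is not idle, then $z_c\le\lambda$ outside $V_h$.

**(b)** Each edge with tail outside $V_h$ receives attention at most $\kappa$. Outside $V_{h+1}$ we have $x_c\le\lambda$.

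**(c)** If no layer before $c$ is moving, then $\|z_c-z_h^*\|\le3\omega$ and $x_c>\theta$ on $V_{h+1}$. Otherwise $x_c>\theta$ on $V_h$.

### 4.3 The warm-up moves every attention scale upward

**Lemma 4 (Warm-up).** Under (R), for either loss, the warm-up ends within time $3DN^4$, with every $\beta_c\in[2N^4,3N^4]$.

Both lemmas are proved in Appendix A. At the start of the joint flow all layers are idle. By Lemma 3, every state is then within $3\delta$ of $\mathbf 1_r$, so the network performs no hops at all.

## 5 Supervision: the race that orders the layers

For $h\le c<D$ define
$$F_{h,c}=\mathbb E\Big[(k_{h+1}-k_h)\sum_{j>c}\frac{w_j}{\sqrt{k_j}}\Big].$$
Assumption (R) and $w_D=1$ give $F_{h,c}\ge N^{-3/2}$. Since $k_j\ge k_{h+1}$ in the sum, also $F_{h,c}\le N^{3/2}$.

### 5.1 Cascade supervision converges on every graph distribution

**Theorem 5 (Cascade convergence on arbitrary graphs).** Assume (R) and train with $\mathcal L_{\rm sup}$ from any of the initialisations in Section 3. There is a time $\tau_*\le2N^{3/2}\sigma^3/\theta$ for which the following hold. The bounds on $S_c$ and $z_c$ apply to *every* instance, inside or outside the training distribution.

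**(I) Selectivity.** For $\tau>\tau_*$,
$$1-S_c\le N^2e^{-\underline\beta/(4\sqrt N)},\qquad \underline\beta\ge\max\big\{N^2,\ \tfrac12\log(\tau-\tau_*)-\log N-5\big\}.$$

**(II) Strict cascade order.** Let $\tau_c$ be the first time at which $t_c=\delta/2$, and put $\tau_{-1}=0$. Then $\tau_0<\dots<\tau_{D-1}=\tau_*$. At time $\tau_c$, every $z_j$ is within $3\delta$ of $z^*_{\min(j,c+1)}$. The lock times satisfy
$$3\theta\sum_{h=0}^{c}F_{h,c}\,(\tau_h-\tau_{h-1})=(1\pm N^{-7})\,A_c(0)^3 .$$

**(III) Superposition quality.** For $\tau>\tau_*$,
$$\max_c\|z_c-z_c^*\|\le N^{-8},\qquad \mathcal L_{\rm sup}\le\frac{100N^2}{\tau-\tau_*}.$$
As $\tau\to\infty$, we have $A_c\to0$ and $z_c\to z_c^*$, uniformly over instances.

The time $\tau_*$ is polynomial in $N$, and its bound does not involve $D$.

**Corollary 6 (Depth extrapolation).** At any time $\tau\ge\tau_*$, stack up to $N$ of the trained layers in any order, with repetitions allowed. On every instance, the state after $c$ layers is within $N^{-8}$ of $z_c^*$. In particular, thresholding it at $1/(2\sqrt N)$ returns exactly $V_c$.

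### 5.2 Cascade locking: earlier layers run faster

Suppose $h$ layers are locked. Every later idle layer receives approximately $z_h^*$, and its clip is approximately $\mathbf 1_{V_{h+1}}$. Raising its $s_c$ adds mass to the new vertices. That mass travels down the residual stream and improves every later loss term, because $V_{h+1}\subseteq V_j$ for $j>c$. Appendix B turns this into the law
$$\frac{d}{d\tau}A_c^3=-3\theta\,(1\pm N^{-8})\,F_{h,c}.$$
Under $\mathcal L_{\rm sup}$, the force $F_{h,c}$ strictly decreases in $c$, so the earliest idle layer wins each race. Appendix C gives the full proof.

### 5.3 End-to-end supervision obeys a record law

Call layer $c$ a *record* if $\xi_c<\xi_j$ for every $j>c$. The last layer is always a record. Let $\mathrm{rec}(c)$ be the number of records with index below $c$.

**Theorem 7 (Record law).** Assume (R), take $\sigma=\rho^9$, and suppose $|\xi_c-\xi_j|\ge N^{-5}$ whenever $c\ne j$. Train with $\mathcal L_{\rm e2e}$. There is $\tau_*\le2N^{3/2}\sigma^3/\theta$ such that, for all $\tau\in[\tau_*,e^N]$, the records are locked, all other layers are idle, and
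$$\|z_c-z^*_{\mathrm{rec}(c)}\|\le3\delta\qquad(0\le c\le D)$$
on every instance. In particular:

**(I) Sorted weights.** If $\xi_0<\dots<\xi_{D-1}$, every state $z_c$ is within $3\delta$ of $z_c^*$, although only $z_D$ is supervised.

**(II) Independent weights.** If the $\xi_c$ are independent and uniform on $[1-\frac1{8N},1]$, the separation condition holds with probability at least $1-8N^{-2}$. On that event the network performs $\mathrm{rec}(D)$ hops, and $\mathbb E\,\mathrm{rec}(D)=\sum_{j=1}^D1/j$.

Theorem 5 applies to these same initialisations and always yields $D$ hops. The two theorems therefore separate the losses.

They also correct the explanation proposed by Gu and Fu. End-to-end gradients are indeed attenuated: the weight of the loss term seen by layer $c$ is $k_D^{-1/2}$ in place of $k_{c+1}^{-1/2}$. But this ratio is at least $N^{-1/2}$, so it costs only polynomial time. In our setting, failure occurs when a later layer locks first and screens the earlier ones.

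## 6 Conclusion and Discussion

**Contributions.** (i) Cascade convergence holds for every nondegenerate graph distribution and at up to linear depth, with a polynomial training time and a guarantee on all test graphs. (ii) The cascade order is an order in time, given by an explicit triangular system. (iii) End-to-end supervision can learn the whole cascade, and the number of hops it learns is a record statistic of the initialisation.

**Limitations and Outlook.** We analyse continuous time with two trained scalars per layer. The exponent $K$ is large and has not been optimised. We do not know whether the warm-up can be removed, or whether $\alpha$ and $\theta$ can be trained with comparable guarantees. Theorem 5 includes the zero initialisation $\eta=0$, but Theorem 7 is proved only at the smaller scale $\sigma=\rho^9$ of $A$. Unconstrained weight matrices and non-orthogonal embeddings are not treated.

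## References

- E. Boix-Adserà, E. Littwin, E. Abbe, S. Bengio, J. Susskind (2023). Transformers learn through gradual rank increase. NeurIPS.
- A. F. Filippov (1988). *Differential Equations with Discontinuous Righthand Sides.* Kluwer.
- H. Gu, J. Fu (2026). Emergence of frontier superposition: Möbius attractor and Cascade Supervision. arXiv:2605.18820.
- D. M. Hai, P. T. Kha (2026). Structural limits of parallel search in continuous chain-of-thought. arXiv:2612.26327.
- S. Hao et al. (2024). Training large language models to reason in a continuous latent space. arXiv:2412.06769.
- X. Ma, S. Sojoudi (2026). Transformers provably learn graph search: training dynamics and the exponential power of depth. arXiv:2611.13594.
- S. Pesme, N. Flammarion (2023). Saddle-to-saddle dynamics in diagonal linear networks. NeurIPS.
- Z. Wang et al. (2025). Learning compositional functions with transformers from easy-to-hard data. arXiv:2505.23683.
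- H. Yang, J. Huang, Z. Wang, B. Mirzasoleiman (2026). Learning to extrapolate in depth with looped transformers. arXiv:2610.14456.
- Q. Ye, D. Fu, R. Jia, V. Sharan (2025). Transformers provably learn algorithmic solutions for graph connectivity, but only with the right data. arXiv:2510.19753.
- H. Zhu, S. Hao, Z. Hu, J. Jiao, S. Russell, Y. Tian (2025a). Reasoning by superposition: a theoretical perspective on chain of continuous thought. arXiv:2505.12514.
- H. Zhu, S. Hao, Z. Hu, J. Jiao, S. Russell, Y. Tian (2025b). Emergence of superposition: unveiling the training dynamics of chain of continuous thought. arXiv:2509.23365.

## Appendix A. Notation and core lemmas

### A.1 Conventions

The symbol $\mathsf P$ denotes a positive quantity bounded by $N^C$, where $C$ is an absolute constant **independent of $K$**. There are finitely many such bounds below. We choose $K$ so that each satisfies $\mathsf P\rho\le N^{-30}$, and then choose $N_0$. Constants in $O(\cdot)$ are absolute.

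We use two elementary facts. First, on $\{\|u\|\ge1\}$ the map LN is 1-Lipschitz, its Jacobian has norm at most $1$, and its Jacobian is 3-Lipschitz. Second, if the attention logits have derivatives $b_i'$, then
$$a_i'/a_i=b_i'-\sum_l a_lb_l'. \tag{1}$$

### A.2 Proof of Lemma 3

We use induction on $c$. The claims about $z_0=\mathbf 1_r$ are immediate. Let $\lambda_c$ be the largest coordinate of $z_c$ outside $V_{h(c-1)+1}$, with $\lambda_0=0$. We also carry the hypothesis
$$\lambda_c+\kappa\le(4/\theta)^c\kappa .$$
The right side is at most $\lambda$, because $\underline\beta/(20\sqrt N)\ge N^{3/2}/20\ge N\log(4/\theta)$. Note also that $\lambda\le e^{-N}$.

**Step 1: leakage.** Compare an edge with tail outside $V_h$ to an edge leaving the root. By (a), its attention is at most
$$\exp\big(-\beta_c(1/(2\sqrt N)-N^2\rho)\big)\le\kappa .$$
Every edge into a vertex $v\notin V_{h+1}$ is of this kind. Hence $x_c(v)\le\lambda_c+\alpha N\kappa\le\lambda_c+\kappa\le\lambda$, which proves (b).

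The MLP leaves these coordinates unchanged, and its output at the root is at least $\theta/2$. So $\lambda_{c+1}\le(2/\theta)(\lambda_c+\kappa)$, which continues the hypothesis.

**Step 2: discovery.** Suppose no earlier layer is moving, so that $\|z_c-z_h^*\|\le3\omega$. Edges with tails in $V_h$ have the largest logits, and these logits differ by at most $6\omega\bar\beta\le1$. Each such edge therefore has attention at least $1/(3N^2)$, and its head has $x_c\ge N\theta/3>\theta$. On $V_h$ itself, $x_c\ge z_c>\theta$. Thus $\chi_c$ equals $1$ on $V_{h+1}$ and is at most $\lambda/\theta$ elsewhere.

**Step 3: the next state.** In each case below the output is nonnegative.

*Locked layer.* We have $\|t_cx_c+\chi_c-\mathbf 1_{V_{h+1}}\|\le2\omega$ and $k_{h+1}\ge2$. Hence $\|z_{c+1}-z_{h+1}^*\|\le2\omega$.

*Moving layer.* The vector $t_cx_c+\chi_c$ has norm at most $t_c(1+\alpha)+\sqrt N$. Its root coordinate is at least $1+0.9t_c/\sqrt N$, and its coordinates on $V_{h+1}$ are at least $1$. Hence $z_{c+1}(r)\ge0.8/\sqrt N$, and $z_{c+1}\ge\rho/2$ on $V_{h+1}$.

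*Idle layer.* It adds the nonnegative vector $\alpha p_c+s_c\chi_c$, whose entries are at most $2\rho$. It then divides by a number in $[1,1+2\sqrt N\rho]$. So a run of idle layers moves the state by at most $2N^{3/2}\rho\le\delta$, raises each coordinate by at most $2N\rho$, and retains at least $0.9$ of each coordinate.

These bounds, with Step 1 and $\rho/4>\theta$, give the remaining claims at the next layer. ∎

### A.3 Proof of Lemma 4

Let $\eta=0$ and $\beta\in[0,3N^4]^D$. Every state is within $N\alpha$ of $\mathbf 1_r$, and each layer has Jacobian $I-\mathbf 1_r\mathbf 1_r^\top+O(\mathsf P\alpha)$. The gradient of $\sum_jw_j\langle z_j,z_j^*\rangle$ with respect to $x_c$ is therefore
$$\psi=\psi^0+O(\mathsf P\alpha),\qquad \psi^0=\sum_{j>c}w_jk_j^{-1/2}\mathbf 1_{V_j\setminus\{r\}} .$$
By (1), with the sum over unordered pairs of edges,
$$-\partial_{\beta_c}\mathcal L=\alpha\,\mathbb E\sum_{\{i,l\}}a_ia_l\big(z_c(i^-)-z_c(l^-)\big)\big(\psi(i^+)-\psi(l^+)\big).$$
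Edges leaving the root have attention at least $N^{-2}$. All other edges have attention in $[N^{-2}e^{-\beta_c},\,2e^{-\beta_c}]$.

Pairs of root edges contribute zero to the sum. Pairs of non-root edges contribute $O(\mathsf P\alpha e^{-\beta_c})$. In a mixed pair, $\psi^0$ attains its maximum at the head of the root edge, so the term is nonnegative up to the same error.

On an informative instance, pair a root edge with an edge ending outside $V_D$. That term is at least $\frac12N^{-9/2}e^{-\beta_c}$. With (R) and the bound $0\le\psi^0\le N$, we obtain
$$N^{-6}\alpha\le-e^{\beta_c}\partial_{\beta_c}\mathcal L\le N^4\alpha .$$
So every $\beta_c$ increases, and the numbers $e^{\beta_c}-1$ stay within a factor $N^{10}$ of one another. When the largest $\beta_c$ reaches $3N^4$, all exceed $2N^4$. The path is monotone in each coordinate, so its length is at most $3DN^4$. ∎

## Appendix B. Exact gradients and the scalar recursion

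**Setup.** The stack is regular throughout this appendix. Put
$$\epsilon=\alpha+\max\{s_c:\ c\text{ trailing}\},$$
with an empty maximum equal to zero. As coordinates for layer $c$, use $\beta_c$ together with:

- $t_c$, if the layer is locked or moving;
- $s_c$, if it is idle and not trailing;
- $\log A_c$, if it is trailing.

A prime denotes the derivative in any one of these coordinates. A quantity is *negligible* if it is at most $e^{-N^3}$.

Define a reference network by $\bar z_0=\mathbf 1_r$ and
$$\bar z_{c+1}=
\begin{cases}
\mathrm{LN}\big(t_c\bar z_c+\mathbf 1_{V_{h(c)+1}}\big)&\text{locked or moving},\\
\mathrm{LN}\big(\bar z_c+s_c\mathbf 1_{V_{h(c)+1}}\big)&\text{idle and not trailing},\\
\bar z_c&\text{trailing}.
\end{cases}$$

### B.1 Comparison with the reference network

**Lemma 8.** On every instance,
$$\|z_c-\bar z_c\|+\|z_c'-\bar z_c'\|\le\mathsf P\epsilon,\qquad \|z_c'\|\le2\sqrt N .$$
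For a non-trailing layer, $\chi_c-\mathbf 1_{V_{h(c)+1}}$ and its derivatives are negligible. If no layer is moving, then $|\partial_{\beta_c}\mathcal L|\le\theta$.

*Proof.* **Step 1: derivatives of leakage.** Let $R_c=\max_v|z_c'(v)|/z_c(v)$. Zero coordinates have zero derivative and are omitted. By (1),
$$|x_c'(v)|\le(8N^4R_c+2)\,x_c(v).$$
The scalar map $\phi(x)=x+\eta_c\mathrm{ReLU}(x-\theta)$ satisfies $|x\,d\phi/dx|\le\phi$ on $[0,2]$. This follows from concavity when $0\le A_c\le1$, and from $|A_c|\le2\theta\delta$ when the layer is locked.

The direct derivative of $\phi$ in the layer's own coordinate is at most $4\theta^{-2}\phi$ in absolute value. Normalisation at most doubles a relative bound. Thus
$$R_{c+1}\le16N^4R_c+4+8\theta^{-2},$$
and so $R_c\le e^{N^2}$.

Since $\lambda\le\exp(-N^{7/2}/5)$, every coordinate bounded by $\lambda$ in Lemma 3 is negligible, together with its derivatives. This remains true after multiplication by $(4/\theta)^{N+2}$. Lemma 3(c) now gives the claim about $\chi_c$.

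**Step 2: a one-layer error.** Write $z_{c+1}=\mathrm{LN}(u_c)$ and $\bar z_{c+1}=\mathrm{LN}(\bar u_c)$, where
$$u_c=f_cx_c+g_c\chi_c,\qquad \bar u_c=f_c\bar z_c+g_c\bar\chi_c .$$
For an idle layer take $(f_c,g_c)=(1,s_c)$. Otherwise take $(f_c,g_c)=(t_c,1)/\max(1,t_c)$, holding the divisor fixed when differentiating. Take $\bar\chi_c=0$ for trailing layers and $\bar\chi_c=\mathbf 1_{V_{h(c)+1}}$ for the others.

The coefficients and their derivatives have absolute value at most $1$, and $\|u_c\|,\|\bar u_c\|\ge1$. Each coordinate acts directly in only one layer, so $\|\bar u_c'\|\le\sqrt N$. Moreover,
$$u_c-\bar u_c=f_c(z_c-\bar z_c)+E_c,\qquad E_c=\alpha f_cp_c+g_c(\chi_c-\bar\chi_c).$$

Assume inductively that $\|u_j'\|\le2\sqrt N$ for $j<c$. Then $\|z_j'\|\le2\sqrt N$ and, by (1), $|p_j'(v)|\le\mathsf Pp_j(v)$ for $j\le c$. We claim that
$$\|E_c\|+\|E_c'\|\le\mathsf P\epsilon. \tag{2}$$
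For a non-trailing layer this follows from Step 1.

For a trailing layer, $g_c\le\epsilon$ and $|g_c'|\le s_c+\theta\le\epsilon$. It therefore suffices to show $\|\chi_c'\|\le\mathsf P$. Put $h=h(c)$. By Lemma 3(c), only coordinates outside $V_h$ contribute. For these we track an inequality
$$|z_j'(v)|\le Rz_j(v)+\nu$$
through the trailing layers $j\le c$. At the first one it holds with $R=0$ and $\nu=\lambda e^{N^2}$. Each trailing layer then has four effects.

- Adding $\alpha p_j$ raises $R$ by at most $\mathsf P$.
- The map $x\mapsto x+s_j\min(x/\theta,1)$ is increasing, concave and zero at zero. It preserves $R$ and multiplies $\nu$ by at most $2/\theta$.
- The direct derivative in $\log A_j$ has size $(s_j+\theta)\chi_j(v)\le u_j(v)$, so it raises $R$ by at most $1$.
- Normalisation raises $R$ by at most $\|u_j'\|\le2\sqrt N$.

Thus $R\le\mathsf P$ throughout and $\nu/\theta$ stays negligible. Wherever $\chi_c'(v)\ne0$ we have $x_c(v)\le\theta$, so
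$$|\chi_c'(v)|\le\big(\mathsf Px_c(v)+\nu\big)/\theta\le\mathsf P.$$
This proves (2), with an exponent independent of $c$.

**Step 3: accumulation.** The properties of LN give
$$
\begin{aligned}
\|z_{c+1}-\bar z_{c+1}\|&\le\|u_c-\bar u_c\|\le\|z_c-\bar z_c\|+\|E_c\|,\\
\|u_c'-\bar u_c'\|&\le\|z_c'-\bar z_c'\|+\|z_c-\bar z_c\|+\|E_c'\|,\\
\|z_{c+1}'-\bar z_{c+1}'\|&\le\|u_c'-\bar u_c'\|+3\sqrt N\,\|u_c-\bar u_c\|.
\end{aligned}
$$
Summing over at most $N$ layers bounds all these errors by $\mathsf P\epsilon\le1$. In particular $\|u_c'\|\le2\sqrt N$, which closes the induction.

**Step 4: attention scales.** Suppose no layer is moving, and differentiate in $\beta_c$. The state $z_c$ varies by at most $6\delta$ on $V_{h(c)}$, and the attention outside that set is negligible. Equation (1) gives $\|p_c'\|\le7\delta$, so $\|z_{c+1}'\|\le8\alpha\delta$.

Each later layer multiplies this norm by at most $1+8N^4\alpha$ and adds a negligible term. Hence $|\partial_{\beta_c}\mathcal L|\le9N\alpha\delta\le\theta$. ∎

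### B.2 The forces on each layer

Call an idle layer *skipped* if some later layer is non-idle. When no layer is moving, call the other idle layers *racing*.

**Lemma 9.** Under (R), a regular stack satisfies the following.

**(a)** For a locked or moving layer, $\partial_{t_c}\mathcal L=\Lambda_ct_c\pm\mathsf P\epsilon$ with $\Lambda_c\ge0$. If the layer is moving or $\mathcal L=\mathcal L_{\rm sup}$, then $\Lambda_c\ge N^{-4}(1+|t_c|)^{-3}$.

**(b)** If no layer is moving and $h$ layers are locked, each racing layer has $-\partial_{s_c}\mathcal L=(1\pm N^{-8})F_{h,c}$.

**(c)** If no layer is moving and $\mathcal L=\mathcal L_{\rm e2e}$, each skipped layer has $|\partial_{s_c}\mathcal L|\le N^{-22}$.

**(d)** Non-trailing idle layers have $|\partial_{s_c}\mathcal L|\le\mathsf P$. Trailing layers have $|\partial_{\log A_c}\mathcal L|\le\mathsf P\epsilon$. All layers have $|\partial_{\beta_c}\mathcal L|\le\mathsf P\epsilon$.

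*Proof.* By Lemma 8, it suffices to differentiate the reference loss, at a cost of $\mathsf P\epsilon$.

Put $M_c=\langle\bar z_c,\mathbf 1\rangle\ge1$. The vector $\bar z_j$ is supported in $V_j$, so the reference loss is
$$\mathbb E\sum_jw_j\big(1-M_j/\sqrt{k_j}\big).$$
For a non-trailing layer write $M=M_c$ and $k=k_{h(c)+1}$. Since $\bar z_c$ is supported in $V_{h(c)+1}$, we have $M^2\le k$ and
$$M_{c+1}=\frac{tM+k}{\sqrt H},\qquad H=t^2+2tM+k\ge(t+M)^2 .$$
Direct differentiation gives
$$\frac{\partial M_{c+1}}{\partial t}=-\frac{t\,(k-M^2)}{H^{3/2}},\qquad
0\le\frac{\partial M_{c+1}}{\partial M}=\frac{t^2(t+M)}{H^{3/2}}\le\frac{t^2}{(t+M)^2}. \tag{3}$$
In the coordinate $s$, including $s=0$, these become
$$\frac{\partial M_{c+1}}{\partial s}=\frac{k-M^2}{(1+2sM+ks^2)^{3/2}},\qquad
\frac{\partial M_{c+1}}{\partial M}=\frac{1+sM}{(1+2sM+ks^2)^{3/2}}. \tag{4}$$
Lemmas 3(c) and 8 also give $M^2=k_{h(c)}+O(N\delta)$.

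*(a)* By (3), the reference derivative is $\Lambda_ct_c$, where
$$\Lambda_c=\mathbb E\Big[\frac{k-M^2}{H^{3/2}}\sum_{j>c}\frac{w_j}{\sqrt{k_j}}\frac{\partial M_j}{\partial M_{c+1}}\Big]\ge0 .$$
For $\mathcal L_{\rm sup}$, keep the term $j=c+1$. For a moving layer, keep $j=D$. In both cases $\partial M_j/\partial M_{c+1}=1$. On informative instances $k-M^2\ge1/2$, and always $H\le N(1+|t_c|)^2$. Assumption (R) gives the lower bound.

*(b)* All later layers are idle. By (4), their factors $\partial M_{j+1}/\partial M_j$ multiply to $1\pm\mathsf P\rho$. Hence $-\partial_{s_c}\mathcal L=F_{h,c}+O(N^2\delta)$. Now use $F_{h,c}\ge N^{-3/2}$.

*(c)* The initial derivative in (4) is at most $N$. Every subsequent factor is at most $1$, and the factor of a locked layer is at most $2\delta^2$. The total is at most $2N\delta^2+\mathsf P\alpha\le N^{-22}$.

*(d)* The first bound follows from (3) and (4). The reference network does not depend on the other coordinates listed. ∎

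## Appendix C. Proof of Theorem 5 and Corollary 6

**Strategy.** Stage 1 estimates plateaus and collapses for both losses. Stage 2 determines their order under $\mathcal L_{\rm sup}$. Stage 3 proves convergence once all layers have locked.

### C.1 Stage 1: plateaus and collapses

Define the *budget* $m_c=(A_c/\sigma)^3$. The chain rule turns $\dot A_c=-\partial_{A_c}\mathcal L$ into
$$\dot m_c=\frac{3\theta}{\sigma^3}\,\partial_{s_c}\mathcal L=-\frac{3A_c}{\sigma^3}\,\partial_{\log A_c}\mathcal L,\qquad
\dot t_c=-\frac{(1+\theta t_c)^4}{\theta^2}\,\partial_{t_c}\mathcal L. \tag{5}$$
For $|t_c|\le1/\rho$, the factor $(1+\theta t_c)^4$ lies in $[1/2,2]$. Recall that $\theta/\sigma\le\rho^4$.

Initially all layers are racing. A *plateau* lasts until a racing layer reaches $s_c=\rho$, at which point its budget is at most $\rho^9$. Relabel that layer as moving. The following *collapse* lasts until $t_c=\delta/2$, when we relabel the layer as locked. Let $\tau_*$ be the time at which layer $D-1$ locks.

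We argue by continuity under the following hypothesis.

> **(B)** The stack is regular. Idle layers have $m_c\le1$. Trailing and skipped layers have $m_c\ge N^{-6}$. Under $\mathcal L_{\rm sup}$, no layer is skipped.

The estimates below and in Stage 2 show that the flow cannot leave (B) before $\tau_*$. Two boundaries can be touched: $m_c=1$ at time zero, and $t_c=1/\rho$ at the start of a collapse. At both, every admissible velocity points strictly inward, and upper semicontinuity extends this to a neighbourhood.

**Collapses.** Trailing layers have $s_c\le\theta/A_c\le N^2\theta/\sigma$. Hence
$$\epsilon\le\mathsf P\theta/\sigma\le\mathsf P\rho^4 .$$
On $[\delta/2,1/\rho]$ we have $t/(1+t)^3\ge\rho^2/8$. Lemma 9(a) and (5) give $\dot t_c\le-\rho^2/(\mathsf P\theta^2)$ for the moving layer. Therefore
$$\text{all collapses together last at most }\mathsf P\theta^2\rho^{-3}. \tag{6}$$
By Lemma 9(d), idle layers satisfy $|\dot m_c|\le\mathsf P\theta/\sigma^3$ during collapses. Their budgets thus change by at most $\mathsf P\rho^9$ in total. Each $\beta_c$ changes by at most $1$.

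**Plateaus.** Suppose layer $c$ has been racing in every plateau so far. Let $\Delta_h$ be the time spent so far in the plateau with $h$ locked layers. Lemma 9(b) gives
$$m_c=\xi_c^3-(1\pm N^{-8})I_c\pm\mathsf P\rho^9,\qquad I_c=\frac{3\theta}{\sigma^3}\sum_hF_{h,c}\Delta_h. \tag{7}$$
Layer $D-1$ races in every plateau, and $F_{h,D-1}\ge N^{-3/2}$. Hence
$$\sum_h\Delta_h\le N^{3/2}\sigma^3/\theta. \tag{8}$$
Together with (6), this gives $\tau_*\le2N^{3/2}\sigma^3/\theta$.

By Lemma 8, each $\beta_c$ changes by at most $N^{3/2}$ during plateaus. Starting from Lemma 4, it therefore stays strictly inside $[N^4,4N^4]$.

By Lemma 9(c), a skipped budget changes by at most $3N^{-41/2}$ during plateaus. The first plateau lowers every budget by at least $N^{-4}$, because all forces lie in $[N^{-3/2},N^{3/2}]$. This exceeds all possible later increases, so $m_c\le1$ is preserved.

It remains to check that locked layers stay locked, and that the losers of each race keep enough budget.

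### C.2 Stage 2: the cascade order

Take $\mathcal L=\mathcal L_{\rm sup}$. For a locked layer with $\delta/2\le|t_c|\le\delta$, Lemma 9(a) gives $\Lambda_c|t_c|>\mathsf P\epsilon$. So $|t_c|$ strictly decreases in this range, and it remains at most $\delta/2$.

On each instance, $k_j^{-1/2}$ is nonincreasing in $j$. The first term of $\sum_{j>c}k_j^{-1/2}$ is therefore at least a $1/N$ fraction of the sum. Consequently
$$F_{h,j}\le(1-1/N)F_{h,c}\qquad(j>c\ge h).$$

Suppose layers $0,\dots,c-1$ have locked in order. As long as $m_c\ge0$, equation (7) gives $I_c\le1+2N^{-8}$. For every $j>c$ it follows that
$$m_j\ge1-\frac3{8N}-\Big(1-\frac1N\Big)(1+4N^{-8})-\mathsf P\rho^9\ge\frac1{2N}.$$
Thus layer $c$ is the next to move, no layer is skipped, and trailing budgets stay above $N^{-6}$. This closes (B).

At the end of plateau $c$, equation (7) gives $I_c=(1\pm2N^{-8})\xi_c^3$. Adding the collapse times from (6) yields the timetable in (II). Lemma 3(c) gives the description of the states at time $\tau_c$.

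### C.3 Stage 3: exact convergence

At time $\tau_*$ the stack is terminal, with all $\beta_c\in[N^4,4N^4]$ and $\mathcal L\le N^{-22}$. In a terminal stack, Lemma 3 keeps every coordinate away from the ReLU kink, so the loss is smooth. Also $\omega\le N^{-6}$.

**Step 1: an exact loss formula.** Let $\bar x_c$ be the mean of $x_c$ on $V_{c+1}$, and put
$$W_c=\sum_{v\in V_{c+1}}(x_c(v)-\bar x_c)^2 .$$
Let $\zeta_c$ be the restriction of $(t_c+1/\theta)x_c$ to the complement of $V_{c+1}$. The vector $u_c=t_cx_c+\chi_c$ equals $1+t_cx_c$ on $V_{c+1}$ and $\zeta_c$ elsewhere. Therefore
$$\ell_c:=1-\langle z_{c+1},z_{c+1}^*\rangle=1-(1+Q_c)^{-1/2},\qquad
Q_c=\frac{t_c^2W_c+\|\zeta_c\|^2}{k_{c+1}(1+t_c\bar x_c)^2}. \tag{9}$$
Since $Q_c$ is small, both $\ell_c/Q_c$ and $d\ell_c/dQ_c$ lie in $[1/3,1/2]$.

On an informative instance, compare the root with a vertex of $V_{c+1}\setminus V_c$. Lemma 3(a) gives $W_c\ge1/(32N)$. An edge ending outside $V_D$ has attention at least $N^{-2}e^{-\beta_c}$, so $\|\zeta_c\|\ge Ne^{-\beta_c}/2$. Substituting each bound into (9) and using (R),
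$$t_c^2\le N^4\mathcal L,\qquad \mathcal L\ge e^{-2\underline\beta}/24. \tag{10}$$

**Step 2: a descent direction.** In this step a prime denotes differentiation in the direction
$$\beta_c'=1,\qquad t_c'=-t_c\qquad\text{for all }c.$$
In the coordinates $(\beta,\eta)$ this direction has norm at most $2\sqrt N$. We prove by induction that $\|z_c'\|\le2\omega$, and that every nonzero coordinate outside $V_c$ satisfies
$$-2-3c\omega\le\frac{z_c'(v)}{z_c(v)}\le-\frac1{3\sqrt N}+3c\omega. \tag{11}$$

Both claims hold at $c=0$. Assume them at $c$. Since $\omega\bar\beta\le N^{-4}$, equation (1) gives
$$a_i'/a_i=z_c(i^-)-\sum_la_lz_c(l^-)\pm4N^{-4}.$$
The weighted mean lies in $[0.9/\sqrt N,1]$ by Lemma 3. So the ratio lies in $[-2,2]$ for all edges, and in $[-2,-1/(3\sqrt N)]$ for edges with tail outside $V_c$.

It follows that $\|x_c'\|\le2\omega+2\alpha$, and that $x_c'(v)/x_c(v)$ obeys (11) outside $V_{c+1}$. Multiplication by $t_c+1/\theta$ shifts this logarithmic derivative by at most $\omega$. In particular $\|\zeta_c'\|\le3\|\zeta_c\|\le\sqrt\lambda$.

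On $V_{c+1}$ we have $u_c'=t_c(x_c'-x_c)$, so altogether $\|u_c'\|\le2\omega$. Normalisation gives $\|z_{c+1}'\|\le2\omega$ and shifts logarithmic derivatives by at most $2\omega$. This completes the induction.

We have shown that $\zeta_c'\le-\zeta_c/(4\sqrt N)$ coordinatewise, and that $|W_c'|=O(N^{-6})$. The denominator in (9) has logarithmic derivative $O(\omega)$. Hence
$$Q_c'\le-\frac{Q_c}{3\sqrt N}+O(N^{-6})\,t_c^2 .$$
Sum over layers, take expectations and use (10):
$$\mathcal L'\le-\frac{2\mathcal L}{9\sqrt N}+O(\mathcal L/N)\le-\frac{\mathcal L}{5\sqrt N}.$$
Throughout the terminal region we therefore have the Łojasiewicz-type inequality
$$\|\nabla\mathcal L\|\ge\mathcal L/(10N). \tag{12}$$

**Step 3: the flow remains terminal.** Put $\Gamma=\log(1/\mathcal L)\ge22\log N$. While the stack is terminal, (12) bounds the path length since $\tau_*$:
$$\int\|\nabla\mathcal L\|\,d\tau\le10N\int\frac{\|\nabla\mathcal L\|^2}{\mathcal L}\,d\tau\le10N\Gamma .$$
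Combining this with (10),
$$\underline\beta\ge\max\{N^4-10N\Gamma,\ \Gamma/2-2\}\ge N^3/50,\qquad
\bar\beta\le4N^4+10N\Gamma\le N^2\underline\beta .$$
Consequently
$$\bar\beta\max_c|t_c|\le(4N^4+10N\Gamma)N^2e^{-\Gamma/2}\le5N^{-5},\qquad
\bar\beta\sqrt\lambda\le N^2\underline\beta\,e^{-\underline\beta/(10\sqrt N)}\le N^{-5}.$$
Both terminal inequalities hold with slack. The path-length bound also rules out escape in finite time, since (12) and the bound $\|\nabla\mathcal L\|=O(\mathrm{poly}(N))$ in this region keep the velocity bounded. So the flow exists and stays terminal for all later times.

**Putting it together.** By (12), $\dot{\mathcal L}\le-\mathcal L^2/(100N^2)$. Hence $\mathcal L\le100N^2/(\tau-\tau_*)$.

Equation (10) and Lemma 3(b) now give (I). Also
$$\omega\le N^2\sqrt{\mathcal L}+\sqrt\lambda\le2N^{-9},\qquad \omega\to0 .$$
Lemma 3(c) gives (III) on every instance.

Finally, any stack assembled from the trained layers is again terminal, with no larger $\omega$. Lemma 3 applies to any such stack of at most $N$ layers, which proves Corollary 6. ∎

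## Appendix D. Proof of Theorem 7

Take $\mathcal L=\mathcal L_{\rm e2e}$ and $\sigma=\rho^9$. We use the estimates of Section C.1 and close (B) in a different way.

**Step 1: locked layers stay locked.** Lemma 9(a) and (5) imply
$$\frac{d|t_c|}{d\tau}\le\mathsf P\epsilon/\theta^2 .$$
On plateaus $\epsilon=\alpha$, so (8) bounds the total increase by $\mathsf P\sigma^3/\theta^2=\mathsf P\rho$. During collapses $\epsilon\le\mathsf P\rho^4$, so (6) bounds it by $\mathsf P\rho$ as well. Thus $|t_c|\le0.6\,\delta$ up to time $\tau_*$.

**Step 2: the winners are the records.** For this loss, $F_{h,c}$ does not depend on $c$. Two layers that are still racing have raced in all earlier plateaus, so they have the same $I_c$ in (7). The difference of their budgets has therefore changed by at most $3N^{-8}$. Initially it was at least $2N^{-5}$ in absolute value.

Each plateau is thus won by the racing layer with the smallest $\xi_c$, and all other racing layers keep a budget of at least $N^{-5}$. Those before the winner become skipped. By Section C.1, their budgets remain above $N^{-6}$, as do the trailing budgets. This closes (B).

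The first winner minimises $\xi_c$ over all layers. Each later winner minimises it over the layers after the previous winner. These are exactly the records.

**Step 3: the configuration persists.** At time $\tau_*$ the last layer is locked. Put $h=\mathrm{rec}(D)$ and $t=t_{D-1}$. Let $\bar x$ be the mean of $x_{D-1}$ on $V_h$, and let $W$ be its sum of squared deviations there. Neither depends on $t$.

While the stack remains regular with these labels, Lemmas 3 and 8 give
$$\langle z_D,z_D^*\rangle=\sqrt{k_h/k_D}\,(1+Q)^{-1/2},\qquad Q=\frac{t^2W}{k_h(1+t\bar x)^2},$$
up to an error that is negligible together with its derivatives. We have
$$\partial_tQ=\frac{2tW}{k_h(1+t\bar x)^3},$$
and $W\ge1/(32N)$ on informative instances. Hence $\partial_t\mathcal L=\Lambda t$ up to a negligible error, with $\Lambda\ge N^{-4}$.

In every other coordinate of Appendix B, Lemma 8 gives $\|x_{D-1}'\|\le3\sqrt N$. So each of those partial derivatives of $\mathcal L$ is at most $Nt^2$ in absolute value, plus a negligible term.

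By (5),
$$\frac{d}{d\tau}t^2\le-\frac{t^2}{N^4\theta^2}+\frac{e^{-N^3}}{\theta^2}.$$
Thus $|t|$ stays below $\delta$, and up to time $e^N$,
$$\theta^{-2}\int_{\tau_*}^{\tau}t^2\,d\tau'\le2N^4\delta^2 .$$
Over this interval, every other locked $t_c$ changes by at most $5N^{-7}\delta$. Every idle budget changes by at most $\rho^{12}$, and every $\beta_c$ by at most $1$. No label can fail, and Lemma 3(c) gives the stated bound on the states.

**Step 4: the two cases.** If the $\xi_c$ increase, every layer is a record, which proves (I).

For independent uniform weights, a given pair lies within $N^{-5}$ with probability at most $16N^{-4}$. A union bound over fewer than $N^2/2$ pairs gives the probability in (II). By symmetry, layer $c$ is a record with probability $1/(D-c)$. Summing over $c$ gives $\mathbb E\,\mathrm{rec}(D)=\sum_{j=1}^D1/j$. ∎
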